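\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\amax}{\overline{\alpha}}
\newcommand{\amin}{\underline{\alpha}}

\title{\textbf{A Short Convergence Proof for the Adaptive\\ Barzilai-Borwein Proximal Gradient Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaBBNC is a linesearch-free proximal gradient method for minimizing a smooth nonconvex function plus a closed convex one. Li, Huang and Zhou, who introduced it, proved an $\mathcal{O}(\epsilon^{-2})$ complexity bound by means of a weighted Lyapunov function. We give a short, self-contained proof of their theorem, with the same hypotheses and the same constant. It rests on one observation: a certain quantity that dominates the sum of the squared gradient mappings can increase only when the stepsize is reduced, and then by at most the cube of the reduction factor. The product of all reduction factors is bounded, and the theorem follows. A few more lines show that the method has complexity $\mathcal{O}(\epsilon^{-2})$ even without the theorem's restriction on the parameters.
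\end{abstract}

\section{Introduction}

Many models in statistics and machine learning lead to the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} F(x):=f(x)+g(x),
\end{equation}
in which $f$ is smooth but need not be convex, while $g$ is convex but need not be smooth. The basic tool for \eqref{eq:problem} is the proximal gradient iteration
\begin{equation}\label{eq:pgm}
x_{k+1}=\prox_{\alpha_k g}\bigl(x_k-\alpha_k\nabla f(x_k)\bigr).
\end{equation}
The classical choices of $\alpha_k$ require either a Lipschitz constant of $\nabla f$ or a linesearch \cite{Beck}. Malitsky and Mishchenko \cite{MM20,MM24} showed that, for convex problems, curvature measured between consecutive iterates can replace both.

For nonconvex $f$, the auto-conditioned methods of Lan, Li and Xu \cite{LLX} and of Yagishita and Ito \cite{YI} use nonincreasing stepsizes. Their complexity bounds involve, respectively, the diameter of the domain and the lengths of the unsuccessful steps. Hoai and Thai \cite{HT} let the stepsize grow at a summable rate. Under an additional quasiconvexity condition, they obtain descent from some unspecified iteration onwards. The method AdaPGNC of Ye, Ma, Yang and Zhou \cite{YMYZ} also allows summable growth, and it comes with an explicit bound that holds from the first iteration. Li, Huang and Zhou \cite{LHZ} brought the long Barzilai-Borwein (BB) stepsize \cite{BB} into this scheme and called the resulting method AdaBBNC.

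The main result of \cite{LHZ}, its Theorem~1, is an explicit $\mathcal{O}(\epsilon^{-2})$ bound for AdaBBNC. The only proof we know of is the original one, which follows \cite{YMYZ}. It imports the iterate estimate \cite[Lemma~4]{YMYZ} and combines it with two subgradient relations. It then builds a Lyapunov function with the weights
\[
\omega_k=\frac{\alpha_k^2}{\alpha_0^2\prod_{i=1}^k(1+\rho_{i-1})\prod_{i=1}^k\sqrt{1+\rho_{i-2}}},
\]
where $\{\rho_k\}$ is the summable sequence that limits stepsize growth. The decrease of this function is proved by a case distinction on three consecutive stepsizes.

\subsection{Our Contributions}

We prove \cite[Theorem~1]{LHZ} without this construction. Let
\begin{equation}\label{eq:m}
m_k:=\max\{1,\alpha_{k-1}/\alpha_k\}
\end{equation}
be the factor by which the stepsize is reduced at iteration $k$. For an upper bound $\amax$ on the stepsizes and a nonnegative quantity $S_k$ that contains the sum to be estimated, we show that
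\[
S_k\le m_k^3S_{k-1}\qquad\text{and}\qquad m_1\cdots m_N\le \amax/\alpha_N .
\]
The first inequality comes from the curvature part of the stepsize rule and the second from its growth limit. Keeping the two apart removes the weights, the third stepsize and the case distinction in the Lyapunov argument. It also explains the constant of \cite{LHZ}, which is an initial value times the cube of the ratio of the two stepsize bounds.

The preparatory steps become shorter as well. The curvature estimate of AdaBBNC appears directly when one squared norm is expanded, and one use of nonexpansiveness gives both properties of the gradient mapping on which the earlier proofs rely. Table~\ref{tab:compare} compares the arguments. Finally, Theorem~\ref{thm:all} drops the parameter restriction of \cite{LHZ} at the cost of a larger constant, which addresses the question raised in \cite[Remark~3]{LHZ}.

\begin{table}[htbp]
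\centering
\caption{Ingredients of the proofs, apart from the basic facts \eqref{eq:prox} and \eqref{eq:taylor}.}
\label{tab:compare}
\small
\begin{tabular}{lccl}
\toprule
Analysis & Weights $\omega_k$ & Cases on three stepsizes & Imported estimates\\
\midrule
AdaPGNC \cite{YMYZ} & yes & yes & two bounds on the gradient mapping\\
AdaBBNC \cite{LHZ} & yes & yes & one of these bounds, and \cite[Lemma~4]{YMYZ}\\
This paper & no & no & none\\
\bottomrule
\end{tabular}
\end{table}

Several ideas are borrowed. The inequality in Lemma~\ref{lem:step} is equivalent to \cite[Lemma~2]{LHZ}; we derive it from scratch, by an expansion of the kind used in \cite{MM20,MM24,YMYZ}. Adding the squared gradient mapping to the objective gap follows \cite{YMYZ}. The principle that stepsize reductions pay for failures of descent appears, in additive form and for nonincreasing stepsizes, in the analysis of auto-conditioned methods; see \cite{LLX} and \cite[Lemma~2.1]{YI}.

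\subsection{Notation and Organization}

\paragraph{Notation.} We work in $\R^n$ with the Euclidean inner product and norm, write $\partial g$ for the convex subdifferential, and set $1/0=+\infty$. For $\alpha>0$ and a proper closed convex $g$, let $\prox_{\alpha g}(z):=\arg\min_p\{g(p)+\|p-z\|^2/(2\alpha)\}$. We recall from \cite[Theorems~6.39 and~6.42]{Beck} that
\begin{equation}\label{eq:prox}
v\in\partial g(p)\iff p=\prox_{\alpha g}(p+\alpha v),
\qquad
\|\prox_{\alpha g}(z)-\prox_{\alpha g}(z')\|\le\|z-z'\|.
\end{equation}
If $\nabla f$ is $L$-Lipschitz, the descent lemma \cite[Lemma~5.7]{Beck}, applied to $f$ and $-f$, gives
\begin{equation}\label{eq:taylor}
|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le\tfrac L2\|z-x\|^2 .
\end{equation}
The proofs use no other outside results.

\paragraph{Organization.} Section~\ref{sec:method} recalls the method, Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:conclusion} concludes.

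\section{Adaptive Barzilai-Borwein Proximal Gradient Method}\label{sec:method}

The setting and the algorithm are those of \cite{LHZ}.

\begin{assumption}\label{ass}
{\rm(i)} The function $g:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex.
{\rm(ii)} The function $f:\R^n\to\R$ has an $L$-Lipschitz gradient, where $L>0$.
{\rm(iii)} The value $F_*:=\inf F$ is finite.
\end{assumption}

\begin{definition}[Gradient Mapping]
For $\alpha>0$, put $\cG_\alpha(x):=\bigl(x-\prox_{\alpha g}(x-\alpha\nabla f(x))\bigr)/\alpha$. Along the iteration \eqref{eq:pgm}, write $\cG_k:=\cG_{\alpha_k}(x_k)$.
\end{definition}

By \eqref{eq:prox}, the iteration \eqref{eq:pgm} satisfies
\begin{equation}\label{eq:incl}
x_{k+1}=x_k-\alpha_k\cG_k,\qquad \cG_k-\nabla f(x_k)\in\partial g(x_{k+1}).
\end{equation}
With $s_k:=x_k-x_{k-1}$ and $y_k:=\nabla f(x_k)-\nabla f(x_{k-1})$, the method measures the three curvatures
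\[
L_k:=\frac{\|y_k\|}{\|s_k\|},\qquad
\ell_k:=\frac{2\bigl(f(x_k)-f(x_{k-1})-\langle\nabla f(x_k),s_k\rangle\bigr)}{\|s_k\|^2},\qquad
B_k:=\frac{\langle y_k,s_k\rangle}{\|s_k\|^2}.
\]
Here $B_k$ is the reciprocal of the long BB stepsize. If $s_k=0$, a stationary point has been reached; we then read all quotients by $\|s_k\|$ as $0$, so that this case needs no separate treatment. For parameters $\tau\ge0$ and $\theta\in[0,1)$, the curvatures are combined into
\begin{equation}\label{eq:H}
H_k:=L_k^2+\frac{2+\tau}{2\alpha_{k-1}}\,\ell_k-\frac{\tau+\theta}{\alpha_{k-1}^2}+\frac{\tau}{\alpha_{k-1}}B_k .
\end{equation}

\begin{algorithm}[H]
\caption{AdaBBNC \cite{LHZ}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\R^n$, $\alpha_0>0$, $\tau\ge0$, $\theta\in[0,1)$, and numbers $\rho_k\ge0$ with $P:=\sum_{k\ge0}\rho_k<\infty$.
\STATE Obtain $x_1$ from \eqref{eq:pgm}.
\FOR{$k=1,2,\dots$}
\STATE If $\ell_k>0$ and $H_k>0$, set $\alpha_k=\min\{\sqrt{1+\rho_{k-1}}\,\alpha_{k-1},\,1/\sqrt{H_k}\}$.
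\STATE Otherwise, set $\alpha_k=\min\{\sqrt{1+\rho_{k-1}}\,\alpha_{k-1},\,1/L_k\}$.
\STATE Obtain $x_{k+1}$ from \eqref{eq:pgm}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

It is convenient to express $H_k$ through the curvature $\cL_k$ of \cite{LLX}. Put
\begin{equation}\label{eq:d}
\cL_k:=\ell_k+2B_k=\frac{2\bigl(f(x_k)-f(x_{k-1})-\langle\nabla f(x_{k-1}),s_k\rangle\bigr)}{\|s_k\|^2},
\qquad d_k:=1-\frac{\alpha_{k-1}\cL_k}{2}.
\end{equation}
Then \eqref{eq:H} reads
\begin{equation}\label{eq:H2}
\alpha_{k-1}^2H_k=\alpha_{k-1}^2L_k^2+\alpha_{k-1}\ell_k-(\theta+\tau d_k).
\end{equation}
By Assumption~\ref{ass}(ii) and \eqref{eq:taylor}, each of $L_k$, $\ell_k$ and $\cL_k$ is at most $L$.

\section{Convergence analysis}\label{sec:analysis}

Throughout this section, Assumption~\ref{ass} holds, $\{x_k\}$ and $\{\alpha_k\}$ come from Algorithm~\ref{alg}, and $m_k$ is given by \eqref{eq:m}. The stepsize bounds of \cite{LHZ} are $\amax:=\alpha_0e^{P/2}$ and $\amin:=\min\{\alpha_0,\gamma\}$, where, with $\nu_L:=(2+\tau)L/2$,
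\[
\gamma:=\Bigl(L^2+\frac{\nu_L^2}{4(\tau+\theta)}\Bigr)^{-1/2}\ \text{ if }\tau+\theta>0,
\qquad
\gamma:=\frac{\sqrt5-1}{2L}\ \text{ if }\tau=\theta=0 .
\]
The parameter restriction imposed there, $\tau\le2\theta/[\amax L-2]_+$, can be written as
\begin{equation}\label{eq:cond}
\tau(\amax L-2)\le2\theta .
\end{equation}
We first collect what is needed from the stepsize rule. Parts (ii) and (iii) correspond to \cite[Proposition~1 and Lemma~3]{LHZ}.

\begin{proposition}[Stepsizes]\label{prop}
For every $k\ge1$:
\begin{enumerate}
\item[\rm(i)] $m_1\cdots m_k\le\amax/\alpha_k$, and in particular $\alpha_k\le\amax$;
\item[\rm(ii)] $\alpha_k\ge\amin$;
\item[\rm(iii)] $\alpha_{k-1}^2H_k\le m_k^2$, provided that $\ell_k>0$ or that \eqref{eq:cond} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Multiply the inequalities $m_i\alpha_i=\max\{\alpha_i,\alpha_{i-1}\}\le e^{\rho_{i-1}/2}\alpha_{i-1}$ for $i=1,\dots,k$.

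(ii) It suffices to show that $\alpha_k<\alpha_{k-1}$ implies $\alpha_k\ge\gamma$. At such an iteration, either $\alpha_k=1/L_k\ge1/L\ge\gamma$, or \eqref{eq:H2} gives
\[
\alpha_k^{-2}=H_k\le L^2+\nu_L\alpha_{k-1}^{-1}-(\tau+\theta)\alpha_{k-1}^{-2}.
\]
If $\tau+\theta>0$, this quadratic in $\alpha_{k-1}^{-1}$ has maximum $\gamma^{-2}$. If $\tau=\theta=0$, it is at most $L^2+L/\alpha_k$, so that $(L\alpha_k)^2+L\alpha_k\ge1$. Either way, $\alpha_k\ge\gamma$.

(iii) It suffices to show that $H_k\le\alpha_k^{-2}$. For $\ell_k>0$ this is immediate from the rule. For $\ell_k\le0$, part (i) and \eqref{eq:cond} give $\theta+\tau d_k\ge\theta+\tau(1-\amax L/2)\ge0$, so \eqref{eq:H2} yields $H_k\le L_k^2\le\alpha_k^{-2}$.
\end{proof}

The next lemma merges two known facts: the monotonicity of $\|\cG_\alpha(x)\|$ in $\alpha$ \cite[Theorem~10.9]{Beck} and, for $\beta=0$, a bound of \cite{MM24} recalled in \cite[Lemma~1]{YMYZ}. The argument is the classical one behind the resolvent identity.

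\begin{lemma}\label{lem:map}
Let $\alpha>0$ and $0\le\beta\le\alpha$. If $u-\nabla f(x)\in\partial g(x-\beta u)$, then $\|\cG_\alpha(x)\|\le\|u\|$.
\end{lemma}

\begin{proof}
By \eqref{eq:prox}, $x-\beta u=\prox_{\alpha g}\bigl(x-\alpha\nabla f(x)+(\alpha-\beta)u\bigr)$. Nonexpansiveness gives $\|\alpha\cG_\alpha(x)-\beta u\|\le(\alpha-\beta)\|u\|$, and the triangle inequality finishes the proof.
\end{proof}

We now estimate a single step. Write $\Delta_k:=F(x_k)-F_*\ge0$; by \eqref{eq:incl}, this is finite for $k\ge1$.

\begin{lemma}[One Step]\label{lem:step}
For every $k\ge1$,
\begin{equation}\label{eq:step}
\|\cG_k\|^2+\frac{2+\tau}{\alpha_{k-1}}\Delta_k+(1-\theta)\|\cG_{k-1}\|^2
\le\alpha_{k-1}^2H_k\|\cG_{k-1}\|^2+\frac{2+\tau}{\alpha_{k-1}}\Delta_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\alpha_{k-1}$ and $G=\cG_{k-1}$. By \eqref{eq:incl}, $s_k=-aG$ and $v:=G-\nabla f(x_{k-1})\in\partial g(x_k)$. The subgradient inequality for $v$ and the definition \eqref{eq:d} give
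\begin{equation}\label{eq:descent}
\Delta_{k-1}-\Delta_k\ge\langle v+\nabla f(x_{k-1}),aG\rangle-\tfrac12\cL_k\|aG\|^2=a\,d_k\|G\|^2 .
\end{equation}
Next, apply Lemma~\ref{lem:map} at $x_k$ with $\beta=0$ and $u=v+\nabla f(x_k)=G+y_k$:
\begin{align*}
\|\cG_k\|^2\le\|G+y_k\|^2&=\bigl(1-2aB_k+a^2L_k^2\bigr)\|G\|^2\\
&=\bigl(a^2H_k-(1-\theta)+(2+\tau)d_k\bigr)\|G\|^2 .
\end{align*}
The last equality is \eqref{eq:H2} together with $2d_k=2-a\ell_k-2aB_k$. Bounding $d_k\|G\|^2$ by \eqref{eq:descent} gives \eqref{eq:step}.
\end{proof}

The main theorem follows at once. Its constants are
\[
\mathcal E_0:=\Delta_0+\frac{\|x_1-x_0\|^2}{(2+\tau)\alpha_0},\qquad
\underline\omega:=\frac{\amin^2}{\alpha_0^2}\,e^{-3P/2},\qquad
C:=\frac{(2+\tau)\mathcal E_0}{(1-\theta)\,\underline\omega\,\amin}.
\]
Here $\mathcal E_0$ is the initial value of the Lyapunov function of \cite{LHZ}, under the convention $\alpha_{-1}=\alpha_0$ of \cite{YMYZ}.

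\begin{theorem}[{\cite[Theorem~1]{LHZ}}]\label{thm:main}
Suppose that $\tau\ge0$ and $\theta\in[0,1)$ satisfy \eqref{eq:cond}. Then $\|\cG_{\amax}(x_k)\|\to0$, and for all $N\ge1$,
\begin{equation}\label{eq:rate}
\min_{0\le k<N}\|\cG_{\amax}(x_k)\|^2\le\min_{0\le k<N}\|\cG_k\|^2\le\frac CN .
\end{equation}
In particular, for each $\epsilon>0$, an iterate $\hat x$ with $\|\cG_{\amax}(\hat x)\|\le\epsilon$ appears within $\lceil C/\epsilon^2\rceil$ iterations.
\end{theorem}

\begin{proof}
Define
\[
S_k:=\|\cG_k\|^2+\frac{2+\tau}{\alpha_k}\Delta_k+(1-\theta)\sum_{i=0}^{k-1}\|\cG_i\|^2 ,
\]
a sum of nonnegative terms, and add $(1-\theta)\sum_{i=0}^{k-2}\|\cG_i\|^2$ to both sides of \eqref{eq:step}. The left side becomes $S_k$ with its second term multiplied by $\alpha_k/\alpha_{k-1}\ge1/m_k$. The right side becomes $S_{k-1}$ with its first term multiplied by $\alpha_{k-1}^2H_k$, which is at most $m_k^2$ by Proposition~\ref{prop}(iii). Since $m_k\ge1$, we obtain $S_k/m_k\le m_k^2S_{k-1}$, that is,
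\begin{equation}\label{eq:cube}
S_k\le m_k^3\,S_{k-1}.
\end{equation}
Now $S_0=(2+\tau)\mathcal E_0/\alpha_0$ and $(\amax/\amin)^3=\alpha_0/(\underline\omega\,\amin)$. Hence, by Proposition~\ref{prop}(i) and (ii),
\[
(1-\theta)\sum_{k=0}^{N-1}\|\cG_k\|^2\le S_N\le(m_1\cdots m_N)^3S_0\le(\amax/\amin)^3S_0=(1-\theta)C .
\]
This proves the second inequality in \eqref{eq:rate} and shows that $\cG_k\to0$. (If $g(x_0)=+\infty$, then $C=+\infty$, and the limit follows from $S_N\le(\amax/\amin)^3S_1<\infty$.) Finally, \eqref{eq:incl} and Lemma~\ref{lem:map} with $(\alpha,\beta,u)=(\amax,\alpha_k,\cG_k)$ give $\|\cG_{\amax}(x_k)\|\le\|\cG_k\|$, which yields the remaining claims.
\end{proof}

This completes the proof of the theorem of \cite{LHZ}. Its hypothesis \eqref{eq:cond} involves the unknown constant $L$, and \cite[Remark~3]{LHZ} observes that it is much more restrictive than the numerical behavior of the method suggests. The argument above works without it, with a different exponent.

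\begin{theorem}[Unrestricted Parameters]\label{thm:all}
For arbitrary $\tau\ge0$ and $\theta\in[0,1)$, all conclusions of Theorem~\ref{thm:main} hold with $C$ replaced by $(\amax/\amin)^{\tau}C$.
\end{theorem}

\begin{proof}
We claim that $\alpha_{k-1}^2H_k\le m_k^{2+\tau}$. For $\ell_k>0$ this follows from Proposition~\ref{prop}(iii). For $\ell_k\le0$, the rule gives $\alpha_{k-1}L_k\le m_k$. Since $\cL_k\le2B_k\le2L_k$, we also have $d_k\ge1-m_k$. Therefore, by \eqref{eq:H2},
\[
\alpha_{k-1}^2H_k\le m_k^2+\tau(m_k-1)\le m_k^2(1+\tau\ln m_k)\le m_k^{2+\tau},
\]
where we used $m-1\le m\ln m\le m^2\ln m$ for $m\ge1$. The proof of Theorem~\ref{thm:main} used \eqref{eq:cond} only to bound $\alpha_{k-1}^2H_k$, so it now applies with the exponent $3+\tau$ in \eqref{eq:cube}.
\end{proof}

\begin{remark}
For objectives satisfying Assumption~\ref{ass}, Theorem~\ref{thm:all} covers the parameter values used in the experiments of \cite{LHZ}, such as $\tau=1$, $\theta=0.1$ and $\rho_0=10^{10}$. Its constant, like $C$ itself, is exponential in $P$. It thus guarantees convergence for these values but does not explain the speed observed in practice.
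\end{remark}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for AdaBBNC, including its constant, follows from the recursion $S_k\le m_k^3S_{k-1}$ and a bound on the product of the stepsize reductions. The same recursion with exponent $3+\tau$ gives $\mathcal{O}(\epsilon^{-2})$ complexity for every parameter choice that the algorithm admits. We leave open whether the extra factor $(\amax/\amin)^\tau$ is necessary when \eqref{eq:cond} fails.

\end{document}
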